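# Will a Better Machine Help You Miss Less? A Sharp Ceiling Under Verification Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A professional who works with an algorithm often discovers whether it was right only when she acts. De Véricourt and Gurkan (2022) show that she may then fail to tell which of two given machines she faces. This paper asks how much any machine can do for her. We keep their decision maker (DM), who knows the base rate and her own accuracy, never explores, and updates only on verified tasks. Her prior about the machine is any prior with full support. The machine is any fallible predictor with finitely many outputs that is independent of her judgment given the truth. We prove that the limit inferior of her detection rate is almost surely at most an explicit ceiling, which depends on neither the machine nor her prior about it. No convergence of beliefs is assumed, and no smaller constant works. If her likelihood ratio on the tasks that require action is regular in Myerson's sense, the ceiling equals her detection rate without any machine. Under a tail condition on her judgment, she also concludes almost surely that a binary machine is worse than she is whenever its specificity is at least one half and its sensitivity is close enough to one. When her likelihood ratio is unbounded, a change in how she keeps her records removes the ceiling without exploration.

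*Key words:* verification bias, human-in-the-loop, selective labels, misspecified learning, ironing

## 1. Introduction

Hospitals buy diagnostic algorithms in the hope of catching the cases that their experts miss. Whether this happens depends on how the experts use the algorithm, and hence on what they learn about it from experience. That experience is selective. A radiologist learns the truth about the lesions that she sends to biopsy, and her current opinion of the machine helps determine which lesions these are.

De Véricourt and Gurkan (2022) model this feedback. Their decision maker (DM) does what she thinks is best for each task and revises her opinion only on the tasks that she verifies. The machine has one of two known accuracy levels, and she may never find out which. This leaves open how much the learning problem costs and whether better technology solves it. One might expect a sufficiently accurate machine to prove itself and to eliminate nearly all misses.

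This paper shows that it does not, and determines the exact limit. We retain their rules for deciding and learning, including the assumption that the DM knows the base rate and her own accuracy. We allow her a general judgment and any prior that rules out no accuracy level for the machine. The machine may have any finite number of outputs, provided that none of them is conclusive and that they are independent of her judgment given the truth. Our performance measure is the *detection rate*: the share of the tasks requiring an action on which she acts.

Our main result is that no such machine can sustain a detection rate above a number $D^*$. More precisely, the limit inferior of the detection rate is almost surely at most $D^*$ (Theorem 1). The number $D^*$ is determined by the DM's own judgment, the base rate and the stakes. It is the best possible bound, because binary machines approach it under suitable priors (Theorem 2).

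The ceiling is the value of a pricing problem. Each output of the machine leads the DM to require a certain amount of evidence from her own judgment before she acts. Regard this requirement as a price, and her evidence on a task that needs an action as a buyer's valuation. In a steady state, learning from verified tasks forces these prices to break even. The ceiling is the largest quantity that can be sold at zero profit, which is found by the ironing procedure of Myerson (1981).

When no ironing is needed, $D^*$ equals the DM's unaided detection rate. This is the case, for example, for an equal-variance Gaussian judgment whose area under the ROC curve (AUC) is at most 0.84. A machine may spare such a DM unnecessary biopsies, but it cannot give her a lasting gain in detection.

High accuracy can also destroy the machine's reputation. Suppose that the DM's judgment satisfies a tail condition, which holds in the binary and Gaussian cases. If a binary machine has specificity at least one half and misses sufficiently few cases, she almost surely becomes certain that it is worse than she is (Theorem 3). With two machine types, by contrast, her belief in a better machine never converges to zero.

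Section 2 discusses related work and Section 3 sets out the model. Section 4 derives the ceiling from steady states, and Section 5 establishes it for the learning process. Section 6 draws implications and shows how to remove the ceiling when the DM's evidence is unbounded. Sections 7 and 8 treat correlated errors and partial attention to unverified tasks. All proofs are in the appendices.

## 2. Literature Review

The closest work is de Véricourt and Gurkan (2022), from whom we take the decision rule, the updating rule and its relaxation in Section 8. Their signals are binary and their belief is one-dimensional. They expect richer sets of machine types to give similar results as long as their assumptions continue to hold. A prior with full support also gives weight to types that these assumptions exclude, such as uninformative machines. We show that an arbitrarily small weight of this kind can reverse the outcome.

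Verification bias goes back to Ransohoff and Feinstein (1978), and Begg and Greenes (1983) correct estimates for it. Rozanski et al. (1983) report that the apparent specificity of a cardiac test fell as referrals came to depend on its result. The statistical effect behind Theorem 3 is therefore known. What we add is that the feedback between beliefs and referrals leads to a negative verdict with probability one, from every full-support prior.

Esponda (2008) and Jehiel (2018) study equilibria in which agents neglect the selection of their data. Our steady states are of this kind, and are in the spirit of the Berk–Nash equilibria of Esponda and Pouzo (2016). For misspecified learning in general, Fudenberg et al. (2021) study the possible limit points, and Esponda et al. (2021) describe action frequencies by a differential inclusion. These results analyze a given environment. Our bound holds for all machines at once, whether or not behavior converges.

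In machine learning, the same data limitation is known as selective labels (Lakkaraju et al. 2017). Valdrighi et al. (2026) show by example that retraining on accepted cases can lead far from the solution obtained with full data. Babichenko (2026) asks whether an outside observer can identify the better informed of two strategic agents without counterfactuals.

Other limits on human–machine teams come from the way in which the two opinions are combined. Peng et al. (2025) prove an impossibility result for combining calibrated predictions. Agarwal et al. (2023) find that radiologists underweight algorithmic predictions and neglect their correlation with other information, and Amin et al. (2026) analyze the consequences of this neglect. In our main set-up the signals really are conditionally independent, and the DM combines them correctly given her belief. The ceiling comes from learning alone. We are not aware of an earlier bound of this kind.

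Several of our tools are classical. Ironing is due to Myerson (1981), and its interpretation through randomized prices to Bulow and Roberts (1989). Our convex-envelope formula resembles the concavification of Kamenica and Gentzkow (2011). The concentration of beliefs follows Berk (1966) and Diaconis and Freedman (1990). We also use a half-space argument in the style of Blackwell (1956) and a supermartingale argument in the style of Robbins and Siegmund (1971).

## 3. Model Description

### 3.1. Single Decision Task

A task has type $\Theta=\mathsf A$ if it requires an action and $\Theta=\mathsf{NA}$ otherwise. Let $p=\mathbb P(\Theta=\mathsf A)\in(0,1)$, and write $\bar x=1-x$. The DM acts if and only if her posterior probability of $\mathsf A$ is at least $r\in(0,1)$. Equivalently, the likelihood ratio of all her evidence must be at least
$$\rho\triangleq\frac{r\bar p}{\bar r p}.$$

We summarize her own judgment by its likelihood ratio $Z\in(0,\infty)$ in favor of $\mathsf A$. Thus $\mathbb P(Z\in E\mid\mathsf{NA})=\mathbb E[Z^{-1}1_{\{Z\in E\}}\mid\mathsf A]$ for every Borel set $E$. For $z>0$, define
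$$\alpha(z)\triangleq\mathbb P(Z\ge z\mid \mathsf A),\qquad \bar\beta(z)\triangleq\mathbb P(Z\ge z\mid\mathsf{NA}).$$
These are her true and false positive rates at threshold $z$. Both are nonincreasing and left-continuous, and they vanish at the same points. The DM knows $p$, $\alpha$ and $\bar\beta$.

**Informativeness:** Her judgment matters for her unaided decision, in that $\mathbb P(Z<\rho)>0$ and $\mathbb P(Z>\rho)>0$.

The machine produces a signal $S^{\mathsf M}$ in a finite set $\mathcal M$ with $k\ge2$ elements. Except in Section 7, this signal is independent of $Z$ given $\Theta$. A *machine* is thus a pair $g=(g_{\mathsf A},g_{\mathsf{NA}})$ of distributions on $\mathcal M$, where $g_\theta(m)=\mathbb P(S^{\mathsf M}=m\mid\Theta=\theta)$.

**Fallibility:** No signal is conclusive, in that $g_\theta(m)>0$ for all $\theta$ and $m$.

We maintain both assumptions throughout. The machine's error probabilities may be arbitrarily small.

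### 3.2. Repeated Tasks and Learning

The triples $(\Theta_t,Z_t,S^{\mathsf M}_t)$, $t\ge1$, are independent and identically distributed. The DM does not know $g$. She has a prior $\mu_0$ on the compact set $\mathcal G$ of all pairs $\hat g$ of distributions on $\mathcal M$.

**Full Support:** Every nonempty open subset of $\mathcal G$ has positive prior probability.

**Verification Bias:** The DM observes a task's type, and updates her belief, only when she acts. Let $n_{\theta,t}(m)$ count the verified tasks up to period $t$ with type $\theta$ and signal $m$. Her belief is
$$\mu_t(d\hat g)\propto\prod_{\theta,m}\hat g_\theta(m)^{n_{\theta,t}(m)}\,\mu_0(d\hat g).\tag{1}$$
We denote its mean by $q_t=(q_{\mathsf A,t},q_{\mathsf{NA},t})$.

**Exploration-Free:** The DM applies the rule of Section 3.1 to each task. In period $t+1$, after signal $m$, she therefore acts if and only if $Z_{t+1}$ is at least
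$$z_{t+1}(m)=\rho\,\frac{q_{\mathsf{NA},t}(m)}{q_{\mathsf A,t}(m)}.\tag{2}$$

With binary signals and a two-point prior, (1) and (2) reduce to equation (6) of de Véricourt and Gurkan (2022).

The *detection rate* $D_t$ is the fraction of the type $\mathsf A$ tasks up to period $t$ on which the DM has acted. The *false alarm rate* $F_t$ is the same fraction for type $\mathsf{NA}$. If a needed action gains $\bar r$ and an unneeded one loses $r$, her average payoff is $p\bar r(D_t-\rho F_t)+o(1)$. We accordingly call $D_t-\rho F_t$ her *payoff*.

## 4. Benchmarks

### 4.1. Unaided and Informed Benchmarks

Without a machine, the DM detects at rate $\alpha(\rho)$ and earns
$$v^{\mathsf H}\triangleq\alpha(\rho)-\rho\bar\beta(\rho)=\mathbb E[(Z-\rho)^+\mid\mathsf{NA}].$$
Since $\mathbb E[Z\mid\mathsf{NA}]=1$, Informativeness gives $(1-\rho)^+<v^{\mathsf H}<1$.

A machine $\hat g$ that is used optimally on its own earns
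$$v(\hat g)\triangleq\sum_m\big(\hat g_{\mathsf A}(m)-\rho\hat g_{\mathsf{NA}}(m)\big)^+.$$
We call it *better* than the DM if $v(\hat g)\ge v^{\mathsf H}$, and *worse* otherwise. We denote by $b_t$ the probability under $\mu_t$ that the machine is better.

An *informed* DM knows $g$ and uses the thresholds $\rho g_{\mathsf{NA}}(m)/g_{\mathsf A}(m)$. Her payoff, and hence her detection rate, is at least $v(g)$. Both tend to one as the machine's errors vanish, so she faces no ceiling.

### 4.2. Steady-State Benchmark

Suppose now that the DM uses fixed thresholds $z(m)$ with $\alpha(z(m))>0$. Among the tasks that she verifies, the machine's signals have the distributions
$$q_{\mathsf A}(m)\propto g_{\mathsf A}(m)\alpha(z(m)),\qquad q_{\mathsf{NA}}(m)\propto g_{\mathsf{NA}}(m)\bar\beta(z(m)).$$
The thresholds are a *steady state* if these distributions reproduce them through (2). Let
$$P(z)\triangleq\alpha(z)(z-\rho).$$

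**Lemma 1.** *Fix a positive distribution $g_{\mathsf A}$ and thresholds with $\alpha(z(m))>0$. They form a steady state for some $g_{\mathsf{NA}}$ if and only if*
$$\sum_m g_{\mathsf A}(m)P(z(m))=0.\tag{3}$$
*In that case $g_{\mathsf{NA}}$ is unique, and $g_{\mathsf{NA}}(m)\propto g_{\mathsf A}(m)\,z(m)\,\alpha(z(m))/\bar\beta(z(m))$.*

Consider a seller with unit cost $\rho$ and demand curve $\alpha$. Her profit at price $z$ is $P(z)$. Equation (3) says that she breaks even when she posts price $z(m)$ with probability $g_{\mathsf A}(m)$. The quantity that she sells is $\sum_mg_{\mathsf A}(m)\alpha(z(m))$, which is the detection rate. Changing the machine changes which lottery over prices arises, but it never relaxes the break-even constraint.

For $0<z_1<\rho<z_2$ with $\alpha(z_2)>0$, the lottery on these two prices that breaks even has weight $w$ on $z_1$ and sells $D(z_1,z_2)$, where
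$$w=\frac{P(z_2)}{P(z_2)-P(z_1)},\qquad D(z_1,z_2)=w\,\alpha(z_1)+\bar w\,\alpha(z_2).\tag{4}$$
We define the *ceiling* $D^*$ as the supremum of $D(z_1,z_2)$ over all such pairs.

**Lemma 2.** *We have $D^*\ge\alpha(\rho)$ and*
$$D^*=\min_{\gamma\ge0}\ \sup_{z>0}\ \alpha(z)\,[1+\gamma(z-\rho)].\tag{5}$$
*Further, $1/D^*$ is the value at $\rho$ of the convex envelope of $1/\alpha$, and no steady state has a detection rate above $D^*$.*

The next result evaluates the ceiling. Let $R\triangleq\sup_z z\alpha(z)$. By Markov's inequality, $R$ is finite whenever $\mathbb E[Z\mid\mathsf A]$ is, as in the bounded and Gaussian cases.

**Proposition 1.**

1. *If $R<\infty$, then $D^*<1$.*
2. *If $1/\alpha$ is convex on $\{\alpha>0\}$, then $D^*=\alpha(\rho)$. This holds if the DM observes an $N(0,1)$ variable under $\mathsf{NA}$ and an $N(d,1)$ variable under $\mathsf A$, with $0<d\le\sqrt2$.*
3. *Suppose that her judgment is binary, with sensitivity $\alpha^{\mathsf H}$ and specificity $\beta^{\mathsf H}$. Let $z_-=\bar\alpha^{\mathsf H}/\beta^{\mathsf H}$ and $z_+=\alpha^{\mathsf H}/\bar\beta^{\mathsf H}$. Then*
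$$\frac1{D^*}=1+\frac{\bar\alpha^{\mathsf H}}{\alpha^{\mathsf H}}\cdot\frac{\rho-z_-}{z_+-z_-}.$$

For smooth distributions, convexity of $1/\alpha$ is Myerson's regularity condition (see Ewerhart 2013). The bound $d\le\sqrt2$ corresponds to an AUC of at most $\Phi(1)\approx0.841$, where $\Phi$ is the standard normal distribution function.

## 5. Main Set-up: Detection When the DM Learns

Lemma 2 does not settle what happens under (1) and (2). Beliefs need not converge, and the DM's record mixes tasks selected under many different thresholds. A machine might in principle exploit these fluctuations to keep detection above every steady state.

### 5.1. The Ceiling

**Theorem 1 (Detection Ceiling).** *For every fallible, conditionally independent machine with finitely many signals, and every full-support prior,*
$$\liminf_{t\to\infty}D_t\le D^*\quad\text{almost surely.}$$
*More precisely, for every $\nu>0$ there is a constant $C$, which may depend on the machine, with the following property. Almost surely, for all large $T$, some $t\in[T,CT]$ has $D_t\le D^*+\nu$.*

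The theorem allows the detection rate to exceed the ceiling temporarily. It must, however, keep returning to the ceiling or below, up to any tolerance. If it converges, its limit is at most $D^*$.

The proof uses the fact that the thresholds for different signals are linked through a single number: the ratio of true to false positives in the DM's record. A high ratio raises all thresholds. We show that any lower bound on this ratio confines the record of each signal, separately, to a half-plane. When the ratio comes near its lowest recent value, these half-plane constraints add up to the dual bound (5).

### 5.2. Reaching the Ceiling

For a binary machine, a *Beta prior* is one under which sensitivity and specificity have independent Beta distributions. Such priors have full support.

**Theorem 2 (Sharpness).** *For every $\nu>0$, there are a fallible, conditionally independent binary machine and a number $D>D^*-\nu$ such that*

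- *under some Beta prior, $D_t\to D$ with probability at least $1-\nu$;*
- *if $\alpha(z)>0$ for all $z$, then $D_t\to D$ with positive probability under every Beta prior.*

Hence $D^*$ is the smallest constant for which Theorem 1 holds, for every distribution of the DM's judgment. Lemma 1 already supplies steady states near the ceiling, so the issue is their stability. The pricing problem settles this too. The proof shows that a steady state is locally stable if the seller's profit has positive slope at each posted price, and that nearly optimal prices can always be chosen in this way.

### 5.3. Learning When the Machine Rarely Misses

We now turn to the machines that look best in a validation study.

**Theorem 3 (Accurate Machines Are Judged Worse).** *Assume $R<\infty$. There are constants $K$ and $\eta_0\in(0,1/K)$, depending only on $\alpha$ and $\rho$, with the following property. Take any fallible, conditionally independent machine with signals $\{+,-\}$, sensitivity $g_{\mathsf A}(+)=1-\eta$ where $\eta\le\eta_0$, and specificity $g_{\mathsf{NA}}(-)\ge1/2$. For every full-support prior, almost surely,*

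- *there is a signal $m$ such that $q_{\mathsf A,t}(m)\ge1-K\eta$ and $q_{\mathsf{NA},t}(m)\ge1-K\eta$ for all large $t$;*
- *$b_t\to0$;*
- *$\limsup_t D_t\le\alpha\big(\rho(1-K\eta)\big)+\eta$.*

The DM thus ends up believing that the machine nearly always gives the same answer, whatever the truth. The theorem covers all nearly perfect binary machines, which are in fact better than she is. Its last bound concerns the limit superior, and it tends to the unaided rate $\alpha(\rho)$ as $\eta\to0$.

To see the mechanism, note that the DM can record a true negative only by acting against a negative signal. The more reliable this signal proves, the less often she does so. The type $\mathsf{NA}$ tasks in her record then consist mostly of the machine's false alarms, however rare these are in the population. A positive signal consequently stops looking like evidence. The proof also covers the remaining possibility, in which early bad luck leads her to act almost only after negative signals.

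## 6. Implications

### 6.1. The Value of a Machine

Since the payoff is at most $D_t$, Theorem 1 and Proposition 1 give the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $\liminf_t(D_t-\rho F_t)\le D^*$ almost surely. If $1/\alpha$ is convex on $\{\alpha>0\}$, then $\liminf_tD_t\le\alpha(\rho)$, and the limit inferior of the payoff exceeds $v^{\mathsf H}$ by at most $\rho\bar\beta(\rho)$.*

For a DM with a regular judgment, the lasting value of any machine is therefore at most the cost of her own false alarms.

When there is room to detect more, a more accurate machine may do worse. Let the DM's judgment be binary with $\alpha^{\mathsf H}=\beta^{\mathsf H}=0.8$, and let $\rho=2$. The ceiling is $60/67\approx0.896$. The construction in Theorem 2 approaches it with machines whose sensitivity is close to $32/67\approx0.48$ and whose specificity is close to $70/71$. Now keep the prior and the specificity, and raise the sensitivity to $1-\eta$ with $\eta$ small. By Theorem 3, long-run detection falls to at most $0.8+\eta$.

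### 6.2. Adoption or Rejection

With two machine types, a belief that converges to zero reveals a worse machine (de Véricourt and Gurkan 2022, Theorems 3 and 4). This supports abandoning a machine that its users persistently rate below themselves.

That inference requires the DM to be certain that only the two types are possible. Suppose that the machine is of the better type and satisfies the conditions of our Theorem 3. Mix the two-point prior with an arbitrarily small weight on the uniform prior. The mixture has full support, so $b_t\to0$ almost surely. Consulting several such DMs does not help, because each of them reaches the same wrong verdict.

### 6.3. Removing the Ceiling

Rule (1) in effect divides each count by the number of verified tasks of the same type. The DM could instead divide it by the opportunities that she gave herself to observe it:
$$e_{\mathsf A,t}(m)=p\sum_{s\le t}\alpha(z_s(m)),\qquad e_{\mathsf{NA},t}(m)=\bar p\sum_{s\le t}\bar\beta(z_s(m)).$$
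This applies the familiar idea of correcting for known selection probabilities (Horvitz and Thompson 1952, Begg and Greenes 1983).

**Proposition 2.** *Assume $\alpha(z)>0$ for all $z$. Replace $q_{\theta,t}(m)$ in (2) by $(1+n_{\theta,t}(m))/(1+e_{\theta,t}(m))$. Then, almost surely, these estimates converge to $g_\theta(m)$, and the payoff converges to that of the informed DM.*

This DM still acts on her current estimates and uses no information from unverified tasks. When her evidence is unbounded, the ceiling is thus entirely due to the way in which she reads her record.

## 7. Correlated Errors and Cautious Decisions

Experts and machines often examine the same data. We now let $Z$ and $S^{\mathsf M}$ be dependent given $\Theta$, while the DM continues to treat them as independent. Define
$$\alpha_m(z)=\mathbb P(S^{\mathsf M}=m,Z\ge z\mid\mathsf A),\qquad\bar\beta_m(z)=\mathbb P(S^{\mathsf M}=m,Z\ge z\mid\mathsf{NA}).$$

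**Monotonicity:** Given the machine's signal, a higher $Z$ still points weakly toward $\mathsf A$. Formally, for each $m$ there is a nonincreasing function $\ell_m:(0,\infty)\to(0,\infty)$ such that, for every Borel set $E$,
$$\mathbb P(S^{\mathsf M}=m,Z\in E\mid\mathsf{NA})=\mathbb E\big[\ell_m(Z)1_{\{S^{\mathsf M}=m,\,Z\in E\}}\mid\mathsf A\big].$$
Under conditional independence, this holds with $\ell_m(z)=g_{\mathsf{NA}}(m)/(z\,g_{\mathsf A}(m))$.

We also allow the DM to be *cautious*. This means that she may use any history-dependent thresholds, possibly infinite, that are at least those in (2).

**Theorem 4.** *Under Monotonicity, and for every cautious policy, the conclusions of Theorem 1 hold without conditional independence, with $D^*$ replaced by*
$$D^\circ\triangleq\inf_{\gamma\ge0}\sum_m\Pi_m(\gamma),\qquad\text{where }\ \Pi_m(\gamma)\triangleq\sup_{z>0}\alpha_m(z)[1+\gamma(z-\rho)].$$
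*Under conditional independence, $D^\circ=D^*$.*

The seller can now segment her market by the machine's signal. The bound $D^\circ$ depends only on the joint distribution of $Z$ and $S^{\mathsf M}$ on the tasks that require an action. A machine therefore moves the bound only through what it reveals about the DM's own opinion of these tasks. Its ability to separate $\mathsf A$ from $\mathsf{NA}$ does not enter.

## 8. Partial Relaxation of the Verification Bias

De Véricourt and Gurkan (2022, Section 9) let the DM give weight $\varepsilon\in[0,1]$ to unverified tasks. In our notation, an unverified task with judgment $Z$ and signal $m$ then multiplies the right side of (1) by
$$\left(\frac{pZ\hat g_{\mathsf A}(m)+\bar p\,\hat g_{\mathsf{NA}}(m)}{pZ+\bar p}\right)^{\varepsilon}.\tag{6}$$

**Theorem 5.** *Fix a machine as in Theorem 1 and $\nu>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every full-support prior, $\liminf_tD_t\le D^*+\nu$ almost surely.*

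The ceiling is thus robust to a little attention to unverified tasks. The tolerance $\varepsilon_0$ depends on the machine, and we do not claim a bound that is uniform over machines for a fixed $\varepsilon>0$.

## 9. Conclusion

A myopic DM with a full-support prior who learns about a machine only from verified tasks faces an exact limit on the detection rate that she can sustain. For fallible, conditionally independent machines with finitely many signals, this limit is set by her own judgment and the decision problem. When her judgment is regular, it is the rate that she achieves alone. The way in which a deployed machine is audited can therefore matter more for detection than the machine's accuracy.

Two questions remain open. First, Theorem 1 bounds the limit inferior. We bound the limit superior only for the machines of Theorem 3, and we do not know whether it can exceed $D^*$ for others. Second, our DM knows the base rate and her own accuracy. If she also learned these from verified tasks, condition (3) would change, and any ceiling would have to be derived anew.

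## Appendix A: Benchmarks

*Proof of Lemma 1.* In a steady state, $q_{\mathsf A}(m)z(m)=\rho q_{\mathsf{NA}}(m)$ for all $m$. Summing over $m$ gives (3), and the same equations force the stated form of $g_{\mathsf{NA}}$. Conversely, that form gives
$$q_{\mathsf{NA}}(m)=\frac{q_{\mathsf A}(m)z(m)}{\sum_{m'}q_{\mathsf A}(m')z(m')}.$$
The denominator equals $\rho$ by (3), so the thresholds are a steady state. Q.E.D.

*Proof of Lemma 2.* Letting $z_1\uparrow\rho$ in (4) gives $w\to1$, so $D^*\ge\alpha(\rho)$.

Under any lottery that breaks even, the mean of $\alpha$ equals the mean of $\alpha+\gamma P$. Hence, for every $\gamma\ge0$, the supremum in (5) bounds both $D^*$ and the detection rate of every steady state.

For the converse, rewrite $D(z_1,z_2)\le D^*$ as
$$\frac{\alpha(z_1)-D^*}{-P(z_1)}\le\frac{D^*-\alpha(z_2)}{P(z_2)}.$$
Let $\gamma$ be the infimum of the right side over all $z_2>\rho$ with $\alpha(z_2)>0$. It is finite by Informativeness, and nonnegative because $D^*\ge\alpha(\rho)$. The inequality $\alpha(z)+\gamma P(z)\le D^*$ then holds for $z<\rho$ and for these $z_2$. It is immediate when $z=\rho$ or $\alpha(z)=0$. This proves (5).

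Finally, write $D=D(z_1,z_2)$. The weights $w\alpha(z_1)/D$ and $\bar w\alpha(z_2)/D$ sum to one, and they average $z_1$ and $z_2$ to $\rho$. They average $1/\alpha(z_1)$ and $1/\alpha(z_2)$ to $1/D$. Thus $1/D$ is the height at $\rho$ of a chord of $1/\alpha$. Taking the infimum over chords, and recalling that $1/D^*\le1/\alpha(\rho)$, gives the convex envelope. Q.E.D.

*Proof of Proposition 1.* For part 1, Informativeness gives $\rho_0<\rho$ with $\alpha(\rho_0)<1$. Take $0<\gamma<1/\rho$. The function in (5) is at most $1-\gamma(\rho-\rho_0)$ for $z\le\rho_0$, and at most $\alpha(\rho_0)+\gamma R$ for $z>\rho_0$. Both bounds are below one for small $\gamma$.

The first claim of part 2 follows from Lemma 2. In the Gaussian case, $\alpha(z)=1-\Phi(s)$ with $s=(\log z)/d-d/2$. Let $h=\Phi'/(1-\Phi)$. The derivative of $1/\alpha$ with respect to $z$ is
$$\frac{\Phi'(s)}{d\cdot z\,(1-\Phi(s))^2},$$
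and the derivative of its logarithm with respect to $s$ is $2h(s)-s-d$. It therefore suffices to show that $2h(s)-s\ge\sqrt2$.

Since $h(s)>\max(s,0)$, we have $2h(s)-s>|s|$, so this function attains its minimum. At the minimum, $h'=h(h-s)=1/2$. Hence $2h-s=h+(h-s)\ge2\sqrt{h(h-s)}=\sqrt2$ there.

For part 3, $1/\alpha$ equals $1$ on $(0,z_-]$ and $1/\alpha^{\mathsf H}$ on $(z_-,z_+]$, and $\alpha$ vanishes beyond $z_+$. The lowest chord at $\rho$ joins $z_-$ and $z_+$, which gives the formula. Q.E.D.

## Appendix B: The Ceiling

We prove Theorems 1, 4 and 5 together. This appendix assumes Monotonicity, a cautious policy, a full-support prior, and the updating rule (1) modified by (6). The case $\varepsilon=0$ is included. We set $\alpha_m(\infty)=\bar\beta_m(\infty)=0$ and define
$$X_t(m)=\frac1t\sum_{s\le t}\alpha_m(z_s(m)),\qquad Y_t(m)=\frac1t\sum_{s\le t}\bar\beta_m(z_s(m)).$$
Their sums over $m$ are denoted by $X_t$ and $Y_t$, and are at most one. When both sums are positive, let
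$$f_{\mathsf A,t}(m)=\frac{X_t(m)}{X_t},\qquad f_{\mathsf{NA},t}(m)=\frac{Y_t(m)}{Y_t},\qquad\kappa_t=\frac{\rho X_t}{Y_t}.$$
Whenever $X_t(m)>0$, we then have
$$\rho\,\frac{f_{\mathsf{NA},t}(m)}{f_{\mathsf A,t}(m)}=\kappa_t\,\frac{Y_t(m)}{X_t(m)}.\tag{7}$$

Given the past, period $s$ adds one to $n_{\mathsf A}(m)$ with probability $p\alpha_m(z_s(m))$, and to $n_{\mathsf{NA}}(m)$ with probability $\bar p\bar\beta_m(z_s(m))$. By the strong law for bounded martingale differences, almost surely,
$$\frac{n_{\mathsf A,t}(m)}{pt}-X_t(m)\to0,\quad\frac{n_{\mathsf{NA},t}(m)}{\bar pt}-Y_t(m)\to0,\quad D_t-X_t\to0,\quad F_t-Y_t\to0.\tag{8}$$
We fix a sample path on which (8) holds. The rest of this appendix is deterministic.

**Lemma 3.** *For each $m$ there is a convex, strictly increasing function $\psi_m$ on $[0,g_{\mathsf A}(m)]$ with $\psi_m(0)=0$ and $\bar\beta_m=\psi_m\circ\alpha_m$. With $\lambda_m=g_{\mathsf{NA}}(m)/g_{\mathsf A}(m)$,*
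$$\psi_m(X_t(m))\le Y_t(m)\le\lambda_mX_t(m).$$

*Proof.* For $0<s<g_{\mathsf A}(m)$, let $Q_m(s)=\sup\{z:\alpha_m(z)\ge s\}$. By left continuity, $Q_m(s)\ge z$ if and only if $s\le\alpha_m(z)$. Hence $Q_m$ maps Lebesgue measure to the measure $\mathbb P(S^{\mathsf M}=m,Z\in\cdot\mid\mathsf A)$.

Define $\psi_m(u)=\int_0^u\ell_m(Q_m(s))\,ds$. The integrand is positive and nondecreasing, so $\psi_m$ is convex and strictly increasing. Monotonicity gives $\psi_m(\alpha_m(z))=\bar\beta_m(z)$ and $\psi_m(g_{\mathsf A}(m))=g_{\mathsf{NA}}(m)$. The first inequality is Jensen's. The second follows from $\psi_m(u)\le\lambda_mu$, which holds by convexity. Q.E.D.

The next lemma is the standard concentration argument. We use the maximum norm on $\mathcal G$.

**Lemma 4.** *For all $c,\delta>0$ there is $\varepsilon_0>0$, not depending on the prior or the sample path, with the following property. If $\varepsilon\le\varepsilon_0$, then $\mu_t(\|\hat g-f_t\|>\delta)\to0$ along the periods in which $\min(X_t,Y_t)\ge c$. In particular, $\|q_t-f_t\|\le2\delta$ in all sufficiently late such periods.*

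*Proof.* Let $N_{\theta}=\sum_mn_{\theta,t}(m)$ and $\tilde f_\theta(m)=n_{\theta,t}(m)/N_\theta$. In all late periods under consideration, (8) gives $\|\tilde f-f_t\|\le\delta/2$ and $N_\theta\ge c't$, where $c'=c\min(p,\bar p)/2$. Up to a constant, the density of $\mu_t$ with respect to $\mu_0$ is
$$\mathcal L(\hat g)=U(\hat g)\exp\Big(-\sum_\theta N_\theta\,\mathrm{KL}(\tilde f_\theta\,\|\,\hat g_\theta)\Big).$$
Here $U$ is the product of the factors (6), so $(\min_{\theta,m}\hat g_\theta(m))^{\varepsilon t}\le U(\hat g)\le1$.

If $\|\hat g-f_t\|>\delta$, Pinsker's inequality gives $\mathcal L(\hat g)\le e^{-c'\delta^2t/2}$.

For $\sigma\in(0,1)$, consider the ball in $\mathcal G$ of radius $\sigma/(2k)$ around the point with entries $(1-\sigma)\tilde f_\theta(m)+\sigma/k$. On this ball, $\hat g_\theta(m)\ge(1-\sigma)\tilde f_\theta(m)+\sigma/(2k)$. Therefore
$$\mathcal L(\hat g)\ge\big[(1-\sigma)(\sigma/2k)^\varepsilon\big]^t.$$
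By compactness and full support, the prior mass of a ball of this radius is bounded away from zero, uniformly in its center.

Choose first $\sigma$ and then $\varepsilon_0$ so that $(1-\sigma)(\sigma/2k)^{\varepsilon_0}>e^{-c'\delta^2/2}$. The posterior mass in the statement then vanishes exponentially. Q.E.D.

The following lemma is the central step. It treats each signal in isolation.

**Lemma 5.** *Fix a signal $m$, numbers $\kappa,\delta>0$, and $\gamma\ge0$ with $\Pi_m(\gamma)<\infty$. Suppose that, for all integers $t$ with $1\le T_1\le t<T_2$,*
$$X_t(m)>\delta\quad\Longrightarrow\quad z_{t+1}(m)\ge\kappa\,\frac{Y_t(m)}{X_t(m)}.$$
*Let $H_m=1+\gamma\kappa\lambda_m$. Then, for $T_1\le t\le T_2$,*
$$(1-\gamma\rho)X_t(m)+\gamma\kappa Y_t(m)\le\Pi_m(\gamma)+H_m\delta+H_m\frac{T_1}{t}.$$

*Proof.* Denote the left side by $V_t$. It is the average over $s\le t$ of the terms
$$u_s=(1-\gamma\rho)\alpha_m(z_s(m))+\gamma\kappa\bar\beta_m(z_s(m)).$$
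By Lemma 3 and its proof, $u_s\le H_m$ and $V_t\le H_mX_t(m)$. Let $\Lambda=\Pi_m(\gamma)+H_m\delta$, and note that $\Pi_m(\gamma)\ge\alpha_m(\rho)\ge0$.

We claim that $V_t>\Lambda$ implies $u_{t+1}\le\Lambda$, for $T_1\le t<T_2$. Write $X=X_t(m)$ and $Y=Y_t(m)$. Since $V_t>H_m\delta$, we have $X>\delta$. Hence $z_{t+1}(m)\ge y$, where $y=\kappa Y/X>0$.

Put $\omega=1+\gamma(y-\rho)$, so that $V_t=X\omega$. Then $\omega>0$ and
$$X\omega>\Pi_m(\gamma)\ge\alpha_m(y)\,\omega.$$
It follows that $x\triangleq\alpha_m(z_{t+1}(m))$ satisfies $x\le\alpha_m(y)<X$. By convexity and Lemma 3,
$$\psi_m(x)\le\frac xX\psi_m(X)\le x\,\frac YX.$$
Consequently,
$$u_{t+1}=(1-\gamma\rho)x+\gamma\kappa\psi_m(x)\le x\omega\le\alpha_m(y)\omega\le\Pi_m(\gamma),$$
which proves the claim.

We now show by induction that $t(V_t-\Lambda)\le H_mT_1$. This holds at $t=T_1$. If $V_t>\Lambda$, the claim shows that the quantity does not increase in the next period. If $V_t\le\Lambda$, its next value is at most $H_m$. Q.E.D.

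*Proof of Theorems 1, 4 and 5.* Fix $\nu>0$. We find $C$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all large integers $T$, some $t\in[T,CT]$ has $D_t\le D^\circ+\nu$. This implies the three theorems. Indeed, under conditional independence $\alpha_m=g_{\mathsf A}(m)\alpha$, so $D^\circ=D^*$ by (5).

**Step 1: constants.** Taking $z=\rho$ in each $\Pi_m$ shows that $D^\circ\ge\alpha(\rho)>0$. Choose $\gamma\ge0$ with $\sum_m\Pi_m(\gamma)\le D^\circ+\nu/4$.

If $X_t\ge\alpha(\rho)$, then some signal has $X_t(m)\ge\alpha(\rho)/k$. By Lemma 3, there is therefore a constant $c\in(0,1)$ such that
$$X_t\ge\alpha(\rho)\quad\Longrightarrow\quad\min(X_t,Y_t)\ge c\ \text{ and }\ \rho c\le\kappa_t\le\rho/c.$$
Let $H=1+(\gamma\rho/c)\max_m\lambda_m$. Choose $\delta\in(0,1)$ with $2\delta(kH+\gamma\rho)\le\nu/4$. Choose integers $L\ge1/\delta$ and $J$ with $(1-\delta)^J<c^2$, and set $C=L^J$.

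**Step 2: thresholds.** If $X_t(m)>\delta$, then $f_{\mathsf A,t}(m)\ge\delta$ and $f_{\mathsf{NA},t}(m)\ge\psi_m(\delta)>0$. Small absolute errors in these two entries are thus small relative errors. We apply Lemma 4 with a sufficiently small tolerance and use (2) and (7). This gives $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all large $t$,
$$X_t\ge\alpha(\rho)\ \text{ and }\ X_t(m)>\delta\quad\Longrightarrow\quad z_{t+1}(m)\ge(1-\delta)\,\kappa_t\frac{Y_t(m)}{X_t(m)}.\tag{9}$$

**Step 3: adding up.** Suppose that $T$ is large and that $X_t>D^\circ+\nu/2$ throughout $[T,CT]$. For $j=0,\dots,J$, define
$$\kappa^{(j)}=\min\{\kappa_t:L^jT\le t\le CT\}.$$
Since $\kappa^{(0)}/\kappa^{(J)}\ge c^2>(1-\delta)^J$, some $j<J$ satisfies $\kappa^{(j)}\ge(1-\delta)\kappa^{(j+1)}$.

By (9), Lemma 5 applies to every signal with $\kappa=(1-\delta)\kappa^{(j)}$, $T_1=L^jT$ and $T_2=CT$. Take a period $t\in[L^{j+1}T,CT]$ with $\kappa_t=\kappa^{(j+1)}$. Then $T_1/t\le\delta$, and summing over signals gives
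$$(1-\gamma\rho)X_t+\gamma\kappa Y_t\le D^\circ+\nu/4+2kH\delta.$$
In this period,
$$\kappa Y_t\ge(1-\delta)^2\kappa_tY_t=(1-\delta)^2\rho X_t\ge\rho X_t-2\delta\rho.$$
Hence $X_t\le D^\circ+\nu/4+2\delta(kH+\gamma\rho)\le D^\circ+\nu/2$, a contradiction.

Thus some $t\in[T,CT]$ has $X_t\le D^\circ+\nu/2$. For large $T$, (8) then gives $D_t\le D^\circ+\nu$. Q.E.D.

## Appendix C: Reaching the Ceiling

*Proof of Theorem 2.*

**Step 1: choice of prices.** Start from a pair with $D(z_1,z_2)>D^*-\nu$. We modify it, preserving this inequality, so that $\alpha$ is differentiable and $P'>0$ at both prices.

The function $\alpha$ is left-continuous and differentiable almost everywhere. We can therefore lower $z_1$ slightly to a point of differentiability. There, $P'(z_1)=\alpha(z_1)+\alpha'(z_1)(z_1-\rho)>0$.

Next, regard $D$ in (4) as a function of the two numbers $\alpha(z_2)$ and $P(z_2)$. It is continuous, and it is nondecreasing in each of them as long as $\alpha(z_2)\le\alpha(z_1)$. It thus suffices to find, for any $\sigma\in(0,P(z_2))$, a point $z\in(\rho,z_2)$ with $P(z)>P(z_2)-\sigma$ and $P'(z)>0$. Let
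$$z_0=\sup\{z\in[\rho,z_2]:P(z)\le P(z_2)-\sigma\}.$$
By left continuity, $P(z_0)\le P(z_2)-\sigma$, so $z_0<z_2$. The function $P(z)-\int_\rho^z\alpha$ is nonincreasing on $[\rho,\infty)$. The increment of a nonincreasing function is at most the integral of its derivative. Hence
$$\sigma\le P(z_2)-P(z_0)\le\int_{z_0}^{z_2}P'(z)\,dz.$$
Some point of $(z_0,z_2)$ therefore has the required properties, and we take it as the new $z_2$.

Let $D=D(z_1,z_2)$, $\mathcal M=\{1,2\}$ and $g_{\mathsf A}=(w,\bar w)$. Let $g_{\mathsf{NA}}$ be given by Lemma 1. This machine is fallible, and $(z_1,z_2)$ is a steady state.

**Step 2: the recursion.** Write $\pi_{\mathsf A}=p$ and $\pi_{\mathsf{NA}}=\bar p$. For a Beta prior with parameters $c_\theta(m)$ and any $T\ge1$, define
$$\xi_{\theta,t}(m)=\frac{c_\theta(m)+n_{\theta,t}(m)}{\pi_\theta(T+t)}.$$
By conjugacy, $z_{t+1}(m)=\zeta_m(\xi_t)$, where
$$\zeta_m(\xi)=\rho\,\frac{\xi_{\mathsf{NA}}(m)}{\xi_{\mathsf A}(m)}\cdot\frac{\sum_{m'}\xi_{\mathsf A}(m')}{\sum_{m'}\xi_{\mathsf{NA}}(m')}.$$
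For every positive vector $\xi$, these functions satisfy
$$\sum_m\xi_{\mathsf A}(m)\big(\zeta_m(\xi)-\rho\big)=0.\tag{10}$$
Moreover, $\xi_{t+1}=\xi_t+(I_{t+1}-\xi_t)/(T+t+1)$, where $I_{t+1}$ is bounded. Its conditional mean is $G(\xi_t)$, with entries $g_{\mathsf A}(m)\alpha(\zeta_m(\xi_t))$ and $g_{\mathsf{NA}}(m)\bar\beta(\zeta_m(\xi_t))$.

Let $\xi^*$ have entries $g_{\mathsf A}(m)\alpha(z_m)$ and $g_{\mathsf{NA}}(m)\bar\beta(z_m)$. The steady-state property gives $\zeta_m(\xi^*)=z_m$, so $G(\xi^*)=\xi^*$.

**Step 3: stability.** For $z<z'$, the difference $\bar\beta(z)-\bar\beta(z')$ lies between $(\alpha(z)-\alpha(z'))/z'$ and $(\alpha(z)-\alpha(z'))/z$. Hence $\bar\beta'(z_m)=\alpha'(z_m)/z_m$, and $G$ is differentiable at $\xi^*$. Define
$$h_{\mathsf A}(m)=-\frac{z_m\alpha'(z_m)}{\alpha(z_m)},\qquad h_{\mathsf{NA}}(m)=-\frac{\alpha'(z_m)}{\bar\beta(z_m)},\qquad\Delta_m=h_{\mathsf{NA}}(m)-h_{\mathsf A}(m).$$
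Since $\alpha(z)\ge z\bar\beta(z)$, we have $\Delta_m\ge0$.

Let $\mathcal J$ be the Jacobian of $G(\xi)-\xi$ at $\xi^*$. Suppose that $\mathcal Ju=su$ for some complex vector $u\ne0$ and some $s$ with $\operatorname{Re}s\ge0$. Let $\chi_m$ be the differential of $\log\zeta_m$ at $\xi^*$, applied to $u$. Then
$$(1+s)u_\theta(m)=-\xi^*_\theta(m)h_\theta(m)\chi_m,\qquad \chi_m=\frac{u_{\mathsf{NA}}(m)}{\xi^*_{\mathsf{NA}}(m)}-\frac{u_{\mathsf A}(m)}{\xi^*_{\mathsf A}(m)}+\omega,$$
where $\omega$ does not depend on $m$. Solving gives $\chi_m=(1+s)\omega/(1+s+\Delta_m)$. In particular $\omega\neq0$, since otherwise $u=0$.

Differentiating (10) gives $\sum_m[u_{\mathsf A}(m)(z_m-\rho)+\xi^*_{\mathsf A}(m)z_m\chi_m]=0$. After substituting and dividing by $\omega$, we obtain
$$\sum_m\xi^*_{\mathsf A}(m)\,z_m\,\frac{s+P'(z_m)/\alpha(z_m)}{s+1+\Delta_m}=0.\tag{11}$$
For $a,b>0$ and $\operatorname{Re}s\ge0$,
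$$\operatorname{Re}\frac{s+a}{s+b}=\frac{|s|^2+(a+b)\operatorname{Re}s+ab}{|s+b|^2}>0.$$
By Step 1, every term in (11) thus has positive real part, a contradiction. All eigenvalues of $\mathcal J$ therefore have negative real part.

**Step 4: convergence.** By Lyapunov's theorem, there is a positive definite matrix $Q$ such that $\mathcal J^\top Q+Q\mathcal J$ is minus the identity. Let $W_t=(\xi_t-\xi^*)^\top Q(\xi_t-\xi^*)$. Since $G$ is differentiable at $\xi^*$ and $I_{t+1}$ is bounded, there are constants $a,B,\delta>0$, independent of $T$ and of the prior, such that
$$W_t\le\delta\quad\Longrightarrow\quad\mathbb E[W_{t+1}\mid\text{past}]\le\Big(1-\frac a{T+t+1}\Big)W_t+\frac B{(T+t+1)^2}.$$
Let $\tau$ be the first period in which $W_t>\delta$. The process
$$W_{t\wedge\tau}+\sum_{s<t\wedge\tau}\frac{aW_s}{T+s+1}+\frac B{T+t}$$
is a nonnegative supermartingale. The maximal inequality gives
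$$\mathbb P(\tau<\infty)\le(W_0+B/T)/\delta.\tag{12}$$
The supermartingale converges almost surely. On $\{\tau=\infty\}$, the series is therefore finite and $W_t$ converges, so its limit is zero. On this event, $\xi_t\to\xi^*$ and $D_t\to\sum_m\xi^*_{\mathsf A}(m)=D$ almost surely.

For the first claim of the theorem, take $c_\theta(m)=T\pi_\theta\xi^*_\theta(m)$. Then $W_0=0$, and the bound (12) is at most $\nu$ for large $T$.

For the second claim, fix any Beta prior and suppose that $\alpha>0$ everywhere. Every finite sequence of verified types and signals then has positive probability. In particular, the counts reach $\lfloor T\pi_\theta\xi^*_\theta(m)\rfloor$ simultaneously with positive probability. Restart the process at that point with the resulting Beta posterior. Its initial value $W_0$ tends to zero as $T\to\infty$, so the bound (12) is below one for large $T$. Q.E.D.

## Appendix D: Machines That Rarely Miss

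*Proof of Theorem 3.* We use the notation of Appendix B, with $\varepsilon=0$ and the thresholds (2), on a sample path satisfying (8).

Fix $\rho'>\rho$ with $\alpha_0\triangleq\alpha(\rho')>0$, and let $\beta_0\triangleq\bar\beta(\rho')>0$. Set
$$c_0=\frac{2\rho}{\rho'-\rho},\qquad K=1+\max\Big\{\frac2{\alpha_0},\frac{4R}{\rho\alpha_0\beta_0}\Big\}.$$
Choose $\eta_0\in(0,1/2]$ so small that
$$c_0\eta_0\le\frac{\alpha_0}4,\qquad R\eta_0\le\frac{\rho\alpha_0}4,\qquad(c_0+1)\eta_0\le\frac{\beta_0}8,\qquad K\eta_0<v^{\mathsf H}-(1-\rho)^+.$$

By (2), $\sum_mq_{\mathsf A,t}(m)z_{t+1}(m)=\rho$. In each period, at least one threshold is therefore at most $\rho$, so $X_t$ and $Y_t$ are bounded away from zero. Lemma 4 shows that $\mu_t$ concentrates around $f_t$ and that $q_t-f_t\to0$. Also, $\kappa_*\triangleq\liminf_t\kappa_t$ lies in $(0,\infty)$.

**Step 1: two cases.** We always have $X_t(-)\le\eta$. Hence $X_t(+)\ge c_0\eta$ implies $f_{\mathsf A,t}(+)\ge c_0/(c_0+1)$. Since $\rho(1+1/c_0)<\rho'$, for large $t$ this implies
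$$z_{t+1}(+)\le\rho/q_{\mathsf A,t}(+)\le\rho'.$$
The next term of the average $X_t(+)$ is then at least $\alpha_0/2$, so $X_{t+1}(+)\ge c_0\eta$ as well. Consequently, either $z_t(+)\le\rho'$ for all large $t$, or $X_t(+)<c_0\eta$ for all large $t$.

**Step 2: the first case.** Here
$$\liminf_tX_t(+)\ge\alpha_0/2,\qquad\liminf_tY_t(+)\ge g_{\mathsf{NA}}(+)\beta_0.$$
The first bound gives $\limsup_tf_{\mathsf A,t}(-)\le2\eta/\alpha_0$.

We apply Lemma 5 to the negative signal with $\gamma=1/\rho$, for which $\Pi_-(\gamma)=\eta R/\rho$. Take any $\kappa\in(0,\kappa_*)$ and $\delta>0$. By (7), Lemma 3 and $q_t-f_t\to0$, the hypothesis of Lemma 5 holds in all late periods. Letting $t\to\infty$, then $\delta\downarrow0$ and $\kappa\uparrow\kappa_*$, yields
$$\limsup_t\kappa_*Y_t(-)\le\eta R.\tag{13}$$

Now use the identity $\rho X_t=\kappa_tY_t(+)+\kappa_tY_t(-)$ along periods in which $\kappa_t\to\kappa_*$. Since $Y_t(+)\le g_{\mathsf{NA}}(+)$, it gives $\rho\alpha_0/2\le\kappa_*g_{\mathsf{NA}}(+)+\eta R$. Thus $\kappa_*g_{\mathsf{NA}}(+)\ge\rho\alpha_0/4$. Combining this with (13), we obtain
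$$\limsup_tf_{\mathsf{NA},t}(-)\le\limsup_t\frac{Y_t(-)}{Y_t(+)}\le\frac{\eta R}{\kappa_*g_{\mathsf{NA}}(+)\beta_0}\le\frac{4R\eta}{\rho\alpha_0\beta_0}.$$
This proves the first claim of the theorem with $m=+$. It also gives $z_{t+1}(+)\ge\rho q_{\mathsf{NA},t}(+)\ge\rho(1-K\eta)$ for large $t$. Together with $X_t(-)\le\eta$ and (8), this proves the third claim.

**Step 3: the second case.** Each period $s$ with $z_s(+)\le\rho$ contributes at least $\alpha_0/2$ to $tX_t(+)$. For large $t$, the share of such periods is thus at most $2c_0\eta/\alpha_0\le1/2$. In every other period $z_s(-)\le\rho$, which contributes at least $\beta_0/2$ to $tY_t$. Hence, for large $t$,
$$Y_t\ge\beta_0/4,\qquad X_t\le(c_0+1)\eta\le\beta_0/8,\qquad\kappa_t\le\rho/2.$$
Further, $\lambda_+\le1$, so $Y_t(+)\le X_t(+)$.

Fix $\delta\in(0,\alpha_0/2)$. For large $t$, if $X_t(+)\ge\delta$, then (7) gives $z_{t+1}(+)\le\rho/2+o(1)\le\rho$. The next term of the average is then at least $\alpha_0/2$, and $X_{t+1}(+)\ge\delta$. If this occurred in one sufficiently late period, it would therefore occur in all later ones. We would obtain $\liminf_tX_t(+)\ge\alpha_0/2>c_0\eta$, which the second case excludes.

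It follows that $X_t(+)\to0$ and $Y_t(+)\to0$. The first claim then holds with $m=-$. The third holds because $\limsup_tD_t\le\eta$.

**Step 4: the verdict.** In both cases, $\limsup_t|f_{\mathsf A,t}(+)-f_{\mathsf{NA},t}(+)|\le K\eta$. Every binary machine satisfies
$$v(\hat g)\le|\hat g_{\mathsf A}(+)-\hat g_{\mathsf{NA}}(+)|+(1-\rho)^+.$$
Since $K\eta+(1-\rho)^+<v^{\mathsf H}$ and $\mu_t$ concentrates around $f_t$, we conclude that $b_t\to0$. Q.E.D.

## Appendix E: Removing the Ceiling

*Proof of Proposition 2.* We use Lévy's extension of the Borel–Cantelli lemma (Williams 1991, Theorem 12.15). It concerns the number of occurrences in an adapted sequence of events and the sum of their conditional probabilities. Almost surely, the number is finite when the sum is finite, and their ratio tends to one when the sum is infinite.

For the count $n_{\theta,t}(m)$, this sum is $g_\theta(m)e_{\theta,t}(m)$. In either case, the estimate $(1+n_{\theta,t}(m))/(1+e_{\theta,t}(m))$ therefore has a limit in $(0,\infty)$, and so does each threshold. Since $\alpha$ and $\bar\beta$ are positive everywhere, every $e_{\theta,t}(m)$ diverges. The limits of the estimates are thus $g_\theta(m)$, and $z_t(m)\to z^*(m)\triangleq\rho g_{\mathsf{NA}}(m)/g_{\mathsf A}(m)$.

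The contribution of signal $m$ to the payoff at threshold $z$ is
$$\alpha_m(z)-\rho\bar\beta_m(z)=g_{\mathsf A}(m)\,\mathbb E\big[(Z-z^*(m))1_{\{Z\ge z\}}\mid\mathsf{NA}\big].$$
This function is continuous at $z=z^*(m)$, even if $Z$ has an atom there. By (8), the payoff converges to that of the informed DM. Q.E.D.
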